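# Synthesis Depth: Exactly When Weight Perturbation Is Data Transformation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several learning methods, notably W-DOE for out-of-distribution (OOD) detection, perturb the weights of a network on the premise that this amounts to transforming its inputs. We determine exactly when the premise holds, for almost every fully connected tanh, sigmoid or softplus network of any depth and any widths of at least two. The answer depends on one integer, the *synthesis depth*: the deepest layer whose input Jacobian is surjective. A small perturbation is a small continuous data transformation if and only if it is confined to the layers up to that depth, together with an affine change of their output. Otherwise, the best achievable error is comparable to the distance from this subspace. For a network without bottlenecks that encloses its in-distribution region, the synthesis depth is zero, so it synthesizes only affine transformations, however deep it is. For tanh networks of synthesis depth zero, the conclusion extends to perturbations of any size and to all competing networks with no more neurons. This carries Fefferman's identifiability theorem over to inputs known only up to a homeomorphism. The proofs show that critical values, which no change of inputs can move, encode the remaining weights.**

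***Index Terms*—Out-of-distribution detection, weight perturbation, implicit data synthesis, neural network identifiability.**

## I. Introduction

Classifiers deployed in the open world must reject out-of-distribution (OOD) inputs. Outlier exposure [2] teaches them to do so with auxiliary outliers, which rarely cover the outliers met later. Wang et al. [1], [3] widen the coverage by *implicit data synthesis* (IDS). They perturb the weights from $w$ to $w+p$ and read the result as the original network acting on transformed data:

$$f(x;w+p)=f(t(x);w).\tag{1}$$

This identity is what allows their method, W-DOE, to replace a search over a Wasserstein ball by a search over weights.

Identity (1) is immediate for a multiplicative perturbation of the first layer. Wang et al. extend it to all layers by a first-order argument for square nonsingular weight matrices, and they argue that depth enriches $t$. Practical networks, however, expand and contract. Two questions remain: (a) which perturbations are data transformations, and (b) what can be synthesized by a network that actually rejects OOD data?

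For the first question, let $j$ be the deepest layer whose Jacobian with respect to the input is surjective. We prove that changes to layers $1,\ldots,j$, and affine changes of the output of layer $j$, are data transformations, and that no other small perturbation is. The second half is the difficult one. A rank deficiency at a single input pins down every weight in the remaining layers.

For the second question, a detector that accepts some inputs and rejects the boundary of its domain has an interior maximum of confidence. Without bottlenecks this forces $j=0$. Thus the property that makes the network a detector also reduces its implicit transformations to affine ones.

Our contributions are as follows.

- *Characterization:* In Section III, we determine the best error in (1) up to constant factors (Theorem 1).
- *Detection:* In Section IV, we show that enclosing detectors gain nothing even from arbitrary full-support changes of the data distribution (Theorem 2).
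- *Rigidity:* In Section V, we treat large perturbations and changes of architecture (Theorem 3).

Difference from previous work:

- *Weight–input duality:* The results in [4]–[7] concern the input of a single layer, or imitate an input change by a weight change. We characterize the reverse direction for the whole network.
- *Identifiability:* The input–output map determines a tanh network, as shown by Sussmann [8], Fefferman [9], and Vlačić and Bölcskei [10]. Grohs and Trödler [11] prove the infinitesimal version. These results correspond to $t=\mathrm{id}$, with explicit conditions on the weights, whereas we allow an unknown $t$ for almost all weights. Kivva et al. [12] identify injective piecewise affine decoders up to affine maps, using a Gaussian mixture prior. We assume neither injectivity nor a prior.
- *Methods:* Networks of non-increasing width are known to have no critical points at full-rank weights; see [13]. Our upper bound uses Mather's homotopy method [14], and recovering a map from its critical locus is a theme of singularity theory [15]. We recover the weights by means of Ax's theorem [16], using derivations in the manner of [17].

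## II. Preliminary

### A. Networks

Fix $K\ge2$ and widths $n_0=d\ge1$ and $n_1,\ldots,n_K\ge2$, with $c=n_K$. The activation $\sigma$ is $\tanh$ or the softplus $\log(1+e^z)$. The logistic sigmoid reduces to $\tanh$ by a linear change of parameters. For $w=(W^{(k)},b^{(k)})_{k\le K}\in\mathcal W$, set

$$a^{(0)}=x,\qquad z^{(k)}=W^{(k)}a^{(k-1)}+b^{(k)},\qquad a^{(k)}=\sigma(z^{(k)}),\qquad f(x;w)=z^{(K)}.$$

A perturbation is written $p=(P^{(k)},q^{(k)})_{k\le K}$. The *tail* $f_{>j}$ is the network formed by layers $j+1,\ldots,K$, with input $a^{(j)}$. Subscripts $i$ range over the $N=n_1+\cdots+n_{K-1}$ hidden neurons. Table I lists further notation.

TABLE I
NOTATION

| Notation | Description |
|---|---|
| $G^{(k)}$ and $J$ | $\partial z^{(k)}/\partial x$, with $G^{(0)}=I$ and $J=G^{(K)}$ |
| $g_i$ | input gradient $\nabla_xz_i$ of neuron $i$ |
| $\xi$ and $\varphi$ | a vector in $\mathbb R^c$ and the score $\xi\cdot f$ |
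| $H$ and $h$ | input Hessian and critical value of $\varphi$ |
| $\lambda$ | the list $(z_i)_i$ for tanh, and $(z_i,a_i)_i$ for softplus |

### B. Critical Points

Backpropagation of $\xi$ gives $\eta^{(K)}=\xi$, $\delta^{(k)}=W^{(k+1)\top}\eta^{(k+1)}$ and $\eta_i=\sigma'(z_i)\delta_i$. Then

$$\nabla_x\varphi=W^{(1)\top}\eta^{(1)},\qquad p\cdot\nabla_w\varphi=\sum_{k=1}^K\eta^{(k)\top}\big(P^{(k)}a^{(k-1)}+q^{(k)}\big).\tag{2}$$

**Definition 1 (Primitive Branch):** A critical point of $\varphi$ is *primitive* if $\eta^{(1)}\neq0$. A *primitive branch* is an analytic map $\xi\mapsto x(\xi)$ on an open ball $\Xi\subset\mathbb R^c$ such that each $x(\xi)$ is a primitive critical point of $\xi\cdot f$.

### C. Cited Tools

*Ax's theorem* [16, Theorem 3]: Let $\Delta$ be a set of derivations of a field of characteristic zero, with common constant field $C$. Let $y_1,\ldots,y_n$ be $\mathbb Q$-linearly independent modulo $C$, and let $u_\nu\ne0$ satisfy $Du_\nu=u_\nu Dy_\nu$ for all $D\in\Delta$. Then

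$$\operatorname{trdeg}_CC(y,u)\ge n+\operatorname{rank}(Dy_\nu)_{D,\nu}.$$

*Definability* [18]–[20]: Sets obtained from inequalities in polynomials and $\exp$ by Boolean operations and projections are called *definable*. Each is a union of cells of a finite analytic cell decomposition. Such a decomposition is built one coordinate at a time: each cell is the graph of an analytic function, or a possibly unbounded band between two such graphs, over a cell in the preceding coordinates. Definable functions are analytic off a closed null set. If $S$ is definable, then $\overline S\setminus S$ is null. A definable family of nonempty sets has a definable selection.

## III. Synthesis Discrepancy

W-DOE seeks data close to the original data. We therefore measure the failure of (1) among transformations of small displacement.

**Definition 2 (Synthesis Error):** For compact $C\subset\mathbb R^d$ and $\rho>0$,

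$$\mathtt{SE}_{C,\rho}(p)=\inf_t\ \sup_{x\in C}\|f(x;w+p)-f(t(x);w)\|,$$

where $t:C\to\mathbb R^d$ ranges over continuous maps with $\|t(x)-x\|\le\rho$.

**Definition 3 (Synthesis Depth):** Let $j(x)$ be the largest $k\in\{0,\ldots,K\}$ such that $G^{(k)}(x)$ is surjective, and let $j(\Omega)=\min_{x\in\Omega}j(x)$. For $j<K$, let $\mathcal T_j$ be the space of perturbations such that

- $P^{(k)}$ and $q^{(k)}$ are arbitrary for $k\le j$;
- $q^{(j+1)}$ and the columns of $P^{(j+1)}$ lie in the range of $W^{(j+1)}$;
- $P^{(k)}=0$ and $q^{(k)}=0$ for $k>j+1$.

Finally, let $\mathcal T_K=\mathcal W$.

**Theorem 1:** For almost every $w$ and every nonempty open $\Omega\subset\mathbb R^d$, there are a closed ball $B\subset\Omega$ and $\rho_0>0$ with the following property. Let $j=j(\Omega)$, let $C$ be compact with $B\subset C\subset\Omega$, and let $0<\rho\le\rho_0$. Then there are $\gamma,\Gamma>0$ such that, for all sufficiently small $p$,

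$$\gamma\operatorname{dist}(p,\mathcal T_j)\ \le\ \mathtt{SE}_{C,\rho}(p)\ \le\ \Gamma\operatorname{dist}(p,\mathcal T_j).\tag{3}$$

For small $p\in\mathcal T_j$, identity (1) holds on $C$ with a smooth diffeomorphism $t$ of $\mathbb R^d$ that moves points by at most $\Gamma\|p\|$.

All proofs are deferred to Section VI.

*Remark 1:* On $\mathcal T_j$, IDS is exact, and it moves any distribution on $C$ by at most $\Gamma\|p\|$ in Wasserstein distance. Orthogonally to $\mathcal T_j$, the best transformation improves on $t=\mathrm{id}$ by at most a constant factor. A nontrivial multiplicative perturbation of layer $k$, as used in [1], is a data transformation precisely when $k\le j+1$. Depth therefore contributes only up to the synthesis depth.

## IV. OOD Data Synthesis

Let the input space $\mathcal X$ be a closed box, and score inputs by the maximal logit [21].

**Definition 4 (Enclosing Detector):** A network is *enclosing* if some threshold accepts a point of $\mathcal X$ and rejects all of $\partial\mathcal X$.

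This is a form of the requirement in open-set recognition that the accepted region be bounded [22]. Call a hidden layer $k$ a *bottleneck* if $n_k\le d$ and $n_k<n_{k+1}$. There is no bottleneck if all hidden layers are wider than the input, or if the network first expands and then contracts.

**Theorem 2:** Suppose that the architecture has no bottleneck. For almost every enclosing $w$, the synthesis depth of the interior of $\mathcal X$ is zero. Moreover, there is $\gamma>0$ such that, for all sufficiently small $p$,

$$d_{\rm Hausdorff}\big(f(\mathcal X;w+p),\,f(\mathcal X;w)\big)\ge\gamma\operatorname{dist}(p,\mathcal T_0).\tag{4}$$

*Remark 2:* Perturbations in $\mathcal T_0$ are affine changes of the input, a family of dimension $d(d+1)$ at every depth. Inequality (4) bounds the uniform error in (1) for every surjection $t:\mathcal X\to\mathcal X$, continuous or not. It also applies to distributions. If $D$ and $D'$ both have support $\mathcal X$, the $\infty$-Wasserstein distance between the output laws of $w+p$ on $D$ and of $w$ on $D'$ is at least $\gamma\operatorname{dist}(p,\mathcal T_0)$.

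## V. Architecture-Agnostic Rigidity

At synthesis depth zero, neither the perturbation nor the transformation needs to be small.

**Theorem 3:** Let $\sigma=\tanh$. For almost every $w$, the following holds at every $x_0$ with $j(x_0)=0$. Let $f':\mathbb R^d\to\mathbb R^c$ be a tanh network of any depth, widths and weights, with $N'$ hidden neurons. Suppose that $f'=f(\cdot;w)\circ t$ on an open set that $t$ maps homeomorphically onto a neighborhood of $x_0$. Then $N'\ge N$. If $N'=N$, then $f'$ is obtained from $f(\cdot;w)$ by permuting hidden neurons, flipping their signs, and making an invertible affine change of the input.

*Remark 3:* The proof uses only that the two networks share a primitive branch of critical values. Two outputs suffice, whatever the input dimension.

## VI. Theoretical Analysis

We first show that the neurons are as independent as possible along a primitive branch. We then deduce that critical values detect every perturbation outside $\mathcal T_j$.

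### A. Generic Critical Points

Put $U^{(1)}=W^{(1)}$ and $U^{(k)}=W^{(k)}\operatorname{diag}\sigma'(z^{(k-1)})$ for $k\ge2$. Since $\sigma'>0$, the map $(w,x)\mapsto(x,z^{(1)},\ldots,z^{(K)},U^{(1)},\ldots,U^{(K)})$ is an analytic change of coordinates. With $\eta^{(0)}=\nabla_x\varphi$, the chain rule gives

$$G^{(k)}=U^{(k)}G^{(k-1)},\qquad\eta^{(k-1)}=U^{(k)\top}\eta^{(k)},\qquad H=\sum_i\kappa_i\eta_i\,g_ig_i^\top .\tag{5}$$

Here $\kappa_i=\sigma''(z_i)/\sigma'(z_i)$, which is $-2\tanh z_i$ for tanh and $1-\sigma'(z_i)$ for softplus. Changing $z$ at fixed $(U,\xi)$ therefore varies $\kappa$ over an open set and leaves all $G^{(k)}$ and $\eta^{(k)}$ fixed.

Let $\Sigma$ be the set of triples $(w,\xi,x)$ with $x$ a primitive critical point. The $d$ equations $U^{(1)\top}\eta^{(1)}=0$ are independent where $\eta^{(1)}\ne0$. Hence $\Sigma$ is an analytic manifold of dimension $\dim\mathcal W+c$.

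**Lemma 1:** Let $n_1>d$. At almost every point of $\Sigma$, all $\eta_i$ are nonzero, $H$ is invertible, and $JH^{-1}\nabla_x(m\cdot\lambda)\ne0$ for every nonzero integer vector $m$. Consequently, for almost every $w$ and along every primitive branch, no $\eta_i$ vanishes identically, and the entries of $\lambda$ are $\mathbb Q$-linearly independent modulo constants.

*Proof:* Fix $m$. By analyticity, it suffices to find a point with the stated properties in each nonempty open set $\mathcal O\subset\Sigma$. We use two moves that preserve $\Sigma$ and can be taken arbitrarily small.

- (A) For a hidden layer $k$, replace $(U^{(k)},U^{(k+1)})$ by $(AU^{(k)},U^{(k+1)}A^{-1})$. This changes $G^{(k)}$ to $AG^{(k)}$ and $\eta^{(k)}$ to $A^{-\top}\eta^{(k)}$. It changes no other $G$ or $\eta$.
- (B) Add to $U^{(k)}$ a matrix whose columns are orthogonal to $\eta^{(k)}$. This changes no $\eta$.

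By (A), make all $\eta_i$ nonzero. By (B) with $k=1$, make every $d$ rows of $U^{(1)}$ independent. This is possible because any $d$ rows can be prescribed and a remaining row restores the constraint.

Since $n_k\ge2$, applying (B) for $k=2,\ldots,K$ in turn achieves the following:

$$\text{given }e\ne0,\text{ we can make all }G^{(k)}e\ne0\text{ without changing }U^{(1)}\text{ or }\eta^{(1)}.\tag{6}$$

In particular we can make $J\ne0$ and then, by (A), all $g_i\ne0$. These conditions are open, so we shrink $\mathcal O$ until they hold throughout.

*Claim.* For fixed $(U,\xi)$ and nonzero $u,v\in\mathbb R^d$, the expression $u^\top H^{-1}v$ is a well-defined, nonzero rational function of $\kappa$.

Let $\kappa$ have as its support a set $S$ of $d$ first-layer neurons. Then $H$ is invertible, and

$$u^\top H^{-1}v=\sum_{i\in S}\frac{u_iv_i}{\kappa_i\eta_i},$$

where $u_i,v_i$ are coordinates in the basis $(g_i)_{i\in S}$. This is a nonzero function unless $u$ and $v$ have disjoint supports. In that case, exchange an index in the support of $v$ for a first-layer neuron outside $S$. The new basis vector has no zero coordinate in the old basis. So $v$ now has nonzero coordinates on the support of $u$, while the coordinates of $u$ are unchanged. This proves the claim.

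Write $\nabla_x(m\cdot\lambda)=\sum_i(\alpha_i+\beta_i\kappa_i)g_i$, where the integer vectors $\alpha,\beta$ are not both zero. Suppose that $JH^{-1}\nabla_x(m\cdot\lambda)=0$ on $\mathcal O$ wherever it is defined. Its parts of degrees $-1$ and $0$ in $\kappa$ then vanish separately.

If $\alpha\ne0$, move (A) makes $\sum_i\alpha_ig_i\ne0$, contradicting the claim. If $\beta\ne0$, put $e=H^{-1}\sum_i\beta_i\kappa_ig_i$, so that $Je=0$. Differentiating in $\kappa_i$ gives

$$(\beta_i-\eta_i\,g_i\cdot e)\,JH^{-1}g_i=0.$$

By the claim, $\beta_i=\eta_i\,g_i\cdot e$ for all $i$. Thus $e\ne0$, and the first-layer equations determine $e$ from $U^{(1)}$ and $\eta^{(1)}$. Now (6) gives a point of $\mathcal O$ with the same $e$ and with $Je\ne0$, a contradiction. This proves the first assertion.

Null subsets of $\Sigma$ project to null sets of pairs $(w,\xi)$, since the dimensions agree. So for almost every $w$, every primitive branch meets a point with the stated properties. Differentiating $J^\top\xi=0$ along the branch gives $\partial x/\partial\xi=-H^{-1}J^\top$ there. Hence $m\cdot\lambda$ is not constant. □

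From now on, the entries of $w$ are algebraically independent over $\mathbb Q$, which excludes only a null set. In particular, all minors of the $W^{(k)}$ are nonzero. If $j=j(x)<K$, then $n_{j+1}>n_j$, since otherwise $G^{(j+1)}(x)$ would also be surjective.

**Lemma 2:** For almost every $w$, the following holds. If $j(x_0)=j\le K-2$, then every neighborhood of $x_0$ contains a point $x$ such that $G^{(j)}(x)$ is surjective and $a^{(j)}(x)$ is a nondegenerate primitive critical point of $\xi\cdot f_{>j}$ for some $\xi$.

*Proof:* We first arrange this at $x_0$ by an arbitrarily small change of $w$. Choose $\xi\ne0$ with $J^\top\xi=0$. By (5), $G^{(k)\top}\eta^{(k)}=0$ for all $k$, and so $\eta^{(j)}=0$.

Let $k$ be the largest index with $\eta^{(k)}=0$. If $k>j$, then $G^{(k)}$ is not surjective, so $G^{(k)\top}e=0$ for some $e\ne0$. Add $\varepsilon\eta^{(k+1)}e^\top$ to $U^{(k+1)}$. Then $\eta^{(k)}$ becomes a nonzero multiple of $e$, the point $x_0$ stays critical, and $G^{(0)},\ldots,G^{(k)}$ are unchanged.

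Repeating this, we reach $\eta^{(j)}=0\ne\eta^{(j+1)}$, which is a primitive critical point of the tail. Lemma 1 for the tail gives a nearby nondegenerate one. Any change in the tail's input can be absorbed into $b^{(j+1)}$.

For a rational open box $V\subset\mathbb R^d$, let $S_{j,V}$ be the definable set of weights for which $V$ contains a point as in the statement. We have shown that $w\in\overline{S_{j,V}}$ whenever $x_0\in V$. It remains to discard the countably many null sets $\overline{S_{j,V}}\setminus S_{j,V}$. □

### B. Algebraic Independence

Let $\mathbb F$ be the field of quotients of real analytic functions on a ball $\Xi\subset\mathbb R^c$. Let $\mathcal D$ be the $\mathbb F$-vector space of derivations of $\mathbb F$ that vanish on $\mathbb R(\xi)$. For analytic $y$, define a linear functional on derivations by

$$\omega_y(\partial)=e^{-y}\partial(e^y)-\partial y.$$

The map $y\mapsto\omega_y$ is $\mathbb Q$-linear and vanishes on constants. The next lemma is a reformulation of Ax's theorem.

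**Lemma 3:** If $y_1,\ldots,y_n$ are analytic and $\mathbb Q$-linearly independent modulo constants, then the functionals $\omega_{y_\nu}$ on $\mathcal D$ are linearly independent over $\mathbb F$.

*Proof:* Let $\Delta$ consist of the $\mathbb R$-derivations of $\mathbb F$ annihilated by all $\omega_{y_\nu}$. It contains the partial derivatives, so its constant field is $\mathbb R$.

Let $s=\operatorname{trdeg}_{\mathbb R}\mathbb R(y,e^y)$. The $\mathbb R$-derivations from $\mathbb R(y,e^y)$ to $\mathbb F$ form a space of dimension $s$, and all of them extend to $\mathbb F$. Let $r$ be the rank of the $\omega_{y_\nu}$ on this space. The restrictions of elements of $\Delta$ form a subspace of dimension $s-r$, and each is determined by its values on $y$. Ax's theorem gives $s\ge n+s-r$, so $r=n$.

Finally, subtracting $\sum_lD(\xi_l)\,\partial/\partial\xi_l$ from a derivation $D$ puts it in $\mathcal D$ without changing any $\omega_y(D)$. □

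Now let $n_1>d$, let $w$ satisfy Lemma 1, and fix a primitive branch. All network quantities become elements of $\mathbb F$. The vector $\eta=(\eta^{(1)},\ldots,\eta^{(K)})$ takes values in

$$E=\ker W^{(1)\top}\times\mathbb R^{n_2}\times\cdots\times\mathbb R^{n_K},\qquad\dim E=N-d+c.$$

Each $\eta_i$ and $\delta_i$ is a linear form on $E$.

**Lemma 4:** Along the branch:

1. The coordinates of $\eta$ in a basis of $E$ are algebraically independent over $\mathbb R$.
2. The functions $1,x_1,\ldots,x_d,a_1,\ldots,a_N$ are linearly independent over $\mathbb R(\eta)$.
3. For tanh and each $i$, some automorphism of $\mathbb R(\eta,a)$ over $\mathbb R(\eta)$ negates $a_i$ and fixes the other activations.

*Proof:* Let $L$ list the entries of $x$, the $N-d$ coordinates of $\eta$ other than $\xi$, and, for softplus, the $a_i$. This list has the same length as $\lambda$.

Suppose that $\partial\in\mathcal D$ vanishes on $L$. Then it vanishes on $\sigma'(z_i)=\eta_i/\delta_i$, and hence on $e^{z_i}$, which is algebraic over $\mathbb R(\sigma'(z_i))$. It therefore vanishes on all $a_i$, on all $z_i$, and, for softplus, on $e^{a_i}=1+e^{z_i}$. Thus $\omega_y(\partial)=0$ for every entry $y$ of $\lambda$.

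So these $\omega_y$ lie in the span of the functionals $\partial\mapsto\partial\ell$ with $\ell\in L$. By Lemma 3 and a dimension count, the latter are independent. Hence $L$ is algebraically independent over $\mathbb R(\xi)$. This proves 1), and also 2) for softplus.

For tanh, $a_i^2=(\delta_i-\eta_i)/\delta_i$. If $i$ lies in layer $k$, the form $\delta_i-\eta_i$ involves exactly the factors $k$ and $k+1$ of $E$, whereas each $\delta_l$ involves one factor. The columns of $W^{(k+1)}$ are pairwise non-proportional. So $\delta_i-\eta_i$ is proportional to no $\delta_l$ and to no other $\delta_l-\eta_l$.

By unique factorization, no nonempty product of distinct $a_i^2$ is a square in $\mathbb R(\eta)$. By Kummer theory, $\mathbb R(\eta,a)$ has degree $2^N$ over $\mathbb R(\eta)$, with the square-free monomials in $a$ as a basis. This proves 3). It also proves 2), because the entries of $x$ remain algebraically independent over this algebraic extension. □

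**Proposition 1:** The function $p\cdot\nabla_w\varphi$ vanishes along the branch if and only if $p\in\mathcal T_0$.

*Proof:* By (2) and Lemma 4, vanishing is equivalent to the identities $P^{(k)\top}\eta^{(k)}=0$ for all $k$ and $\sum_kq^{(k)}\cdot\eta^{(k)}=0$ on $E$. For $k\ge2$, these say that $P^{(k)}=0$ and $q^{(k)}=0$. For $k=1$, they say that $q^{(1)}$ and the columns of $P^{(1)}$ are orthogonal to $\ker W^{(1)\top}$. □

### C. Synthesis Error

*Proof of Theorem 1:*

*Upper bound.* Let $p\in\mathcal T_j$ be small, and put $w_s=w+sp$ for $s\in[0,1]$. For $x\in C$, choose $k=j+1$ if $j(x)=j<K$, and $k=j(x)$ otherwise. Then $p$ does not affect the layers above $k$.

Near $x$ and at weights $w_s$, the matrix $G^{(k)}$ has constant rank, and the directional derivative $\partial_pz^{(k)}$ lies in its range. In the second case this holds by surjectivity. In the first, the range of $G^{(k)}$ is that of $W^{(j+1)}$, which contains $\partial_pz^{(j+1)}$ by the definition of $\mathcal T_j$. Using the pseudoinverse, the smooth field $v=-(G^{(k)})^+\partial_pz^{(k)}$ therefore satisfies

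$$Jv+\partial_pf=0,\qquad\|v\|=O(\|p\|).$$

A partition of unity glues these fields into a compactly supported, time-dependent field with the same properties on a fixed neighborhood of $C$. Along its flow $\psi_s$, the value $f(\psi_s(y);w_s)$ is constant while the trajectory stays in that neighborhood. Trajectories ending in $C$ do stay there when $p$ is small. So $t=\psi_1^{-1}$ satisfies (1) on $C$.

For general $p$, use the map $t$ constructed for the orthogonal projection of $p$ onto $\mathcal T_j$. The error is $O(\operatorname{dist}(p,\mathcal T_j))$.

*Lower bound for $j\ge K-1$.* The case $j=K$ is trivial. For $j=K-1$, let $\Pi$ be the orthogonal projection onto $\ker W^{(K)\top}$. For every $t$,

$$\Pi\big[f(x;w+p)-f(t(x);w)\big]=\Pi\big[P^{(K)}a^{(K-1)}(x;w+p)+q^{(K)}\big].$$

Take a ball $B\subset\Omega$ around a point where $G^{(K-1)}$ is surjective. It contains $n_{K-1}+1$ points with affinely independent features $a^{(K-1)}$, uniformly for small $p$. At one of them, the right side has norm at least $\gamma\|\Pi(P^{(K)},q^{(K)})\|=\gamma\operatorname{dist}(p,\mathcal T_{K-1})$.

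*Lower bound for $j\le K-2$.* Lemma 2 provides $x_1\in\Omega$ and a vector $\xi_1$. For $(w',\xi)$ near $(w,\xi_1)$, the tail has a unique nearby critical point. It is primitive and depends analytically on $(w',\xi)$. Let $h(w',\xi)$ be its critical value.

Apply the Morse lemma with parameters to the tail, and compose with the submersion $a^{(j)}$. This gives charts $\Phi_{w',\xi}=(r,s,e)$ on a fixed neighborhood of $x_1$, smooth in $(w',\xi)$, such that $\Phi_{w,\xi_1}(x_1)=0$ and

$$\xi\cdot f(x;w')=h(w',\xi)-\|r\|^2+\|s\|^2.$$

Choose a closed ball $B\subset\Omega$ around $x_1$ inside this neighborhood. Choose $\theta>0$ such that $\Phi_{w',\xi}(B)$ contains the closed $\theta$-ball for all $(w',\xi)$ near $(w,\xi_1)$. Let $\xi$ range over a small ball $\Xi$ around $\xi_1$.

If $\rho_0$ and $p$ are small, then for every admissible $t$ the map

$$\tau=\Phi_{w,\xi}\circ t\circ\Phi_{w+p,\xi}^{-1}$$

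moves points of the $\theta$-ball by at most $\theta$. Write $\tau_r$ for its $r$-component. By Brouwer's theorem, $r\mapsto r-\tau_r(r,0,0)$ has a fixed point with $\|r\|\le\theta$, and there $\tau_r(r,0,0)=0$. At the corresponding $x\in B$,

$$\xi\cdot f(x;w+p)\le h(w+p,\xi),\qquad\xi\cdot f(t(x);w)\ge h(w,\xi).$$

Exchanging the roles of $r$ and $s$ gives a point with the opposite inequalities. Hence

$$|h(w+p,\xi)-h(w,\xi)|\le\|\xi\|\,\mathtt{SE}_{C,\rho}(p).\tag{7}$$

At a critical point, $\nabla_wh=\nabla_w\varphi$. By Proposition 1 for the tail, the gradients $\nabla_wh(w,\xi)$, $\xi\in\Xi$, have common kernel $\mathcal T_j$. Choose finitely many $\xi^\nu$ with the same common kernel, and put $\Psi(w')=(h(w',\xi^\nu))_\nu$.

Near $w$, the map $\Psi$ is constant on $w+\mathcal T_j$, because such perturbations change the tail only by an invertible affine map of its input. Split $p=p_\parallel+p_\perp$ with $p_\parallel\in\mathcal T_j$ and $p_\perp\perp\mathcal T_j$. As $p\to0$,

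$$\Psi(w+p)-\Psi(w)=\Psi(w+p)-\Psi(w+p_\parallel)=D\Psi(w)p_\perp+o(\|p_\perp\|).\tag{8}$$

Since $D\Psi(w)$ is injective on $\mathcal T_j^\perp$, (7) and (8) give the lower bound. □

*Proof of Theorem 2:* If $0<j(x)<K$, then layer $j(x)$ is a bottleneck. So $j(x)\in\{0,K\}$. In an enclosing network, some logit attains its maximum over $\mathcal X$ only in the interior. There $J$ is not surjective, so the synthesis depth is zero and $n_1>d$.

For almost every $(w,\xi)$, all critical points are primitive. Indeed, if $\eta^{(1)}=0\ne\xi$, then $U^{(k+1)\top}\eta^{(k+1)}=0\ne\eta^{(k+1)}$ for some hidden layer $k$. Full rank forces $n_k<n_{k+1}$, and hence $n_k>d$. These $n_k$ independent equations define a manifold of triples of dimension less than $\dim\mathcal W+c$, whose projection is null.

Now put $h(w,\xi)=\max_{\mathcal X}\xi\cdot f$, a definable function. For $\xi$ near the coordinate vector of the logit above, all maximizers are interior. By definable selection, for almost every enclosing $w$ there is a ball $\Xi$ of such $\xi$ that carries a primitive branch of maximizers, with $h$ analytic near $\{w\}\times\Xi$.

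The function $h(\cdot,\xi)-\xi\cdot f(x(\xi);\cdot)$ is nonnegative and vanishes at $w$, so again $\nabla_wh=\nabla_w\varphi$. Small affine changes of the input preserve $h$, since the maximizers are interior. Proposition 1 and (8) therefore apply with $j=0$. Finally, $|h(w+p,\xi)-h(w,\xi)|$ is at most $\|\xi\|$ times the Hausdorff distance in (4). □

### D. Large Perturbations

*Proof of Theorem 3:* Primes denote quantities of $f'$.

*Shared critical values.* By Lemma 2 and the implicit function theorem, the image of $t$ contains a definable primitive branch $x(\xi)$ of nondegenerate critical points, with values $h(\xi)$. The local homology of a closed sublevel set is nonzero at a nondegenerate critical point on its top level, and zero at a non-critical point on that level [23]. It is invariant under homeomorphisms. So $t^{-1}(x(\xi))$ is a critical point of $\varphi'=\xi\cdot f'$ with value $h(\xi)$. By definable selection, after shrinking $\Xi$, there is an analytic map $x'(\xi)$ of critical points of $\varphi'$ with these values.

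*Differentiating in the weights.* For each of the countably many architectures of $f'$, take an analytic cell decomposition adapted to

$$\{(w,w',\xi,x,x'):\ \nabla_x\varphi=0,\ \nabla_{x'}\varphi'=0,\ \varphi=\varphi'\},$$

with the coordinates in this order. Discard all $w$ in non-open cells of $\mathcal W$.

For a non-null set of $\xi$, our branches lie in a single cell. The $w$-coordinates and $\xi$-coordinates of this cell are all bands. So each direction $p$ has a direction $p'$, independent of $\xi$, such that $(p,p',0)$ lifts to a tangent vector $(p,p',0,\dot x,\dot x')$ at each of these points. Put $R=p'\cdot\nabla_{w'}\varphi'$. Differentiating the defining equations gives

$$p\cdot\nabla_w\varphi=R,\qquad\nabla_{x'}R=-H'\dot x'.$$

By analyticity, the first identity holds on $\Xi$. By comparing generic ranks, the second shows that $\nabla_{x'}R$ lies in the column space of $H'$ over $\mathbb F$.

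*Counting neurons.* Since $\tanh z$ is rational in $e^z$, every $\partial\in\mathcal D$ satisfies

$$\partial a_i=\sigma'(z_i)\big(\partial z_i+\omega_{z_i}(\partial)\big),\tag{9}$$

and likewise for $f'$. Suppose that all $\omega_{z'_l}(\partial)$ vanish. Then $\partial$ obeys the ordinary chain rule through $f'$. Applying it to $\nabla_{x'}\varphi'=0$ gives $H'\partial x'=0$. Since $H'$ is symmetric, $\partial R=\nabla_{x'}R\cdot\partial x'=0$.

As $p$ is arbitrary, (2) shows that $\partial$ vanishes on the entries of $\eta^{(k)}$ and $\eta^{(k)}a^{(k-1)\top}$. Hence it vanishes on $x$, $a$, $z$ and $e^z$, and all $\omega_{z_i}(\partial)$ are zero.

So each $\omega_{z_i}$ lies in the span of the $\omega_{z'_l}$. By Lemma 3, $z=Mz'+\text{const}$ for a rational matrix $M$. By Lemma 1, $M$ has rank $N$. Thus $N'\ge N$.

*Matching neurons.* Let $N'=N$, so that $M$ is invertible. Backpropagating (9) and using criticality gives

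$$\sum_i\eta_i\,\omega_{z_i}(\partial)=\partial h=\sum_l\eta'_l\,\omega_{z'_l}(\partial)\qquad(\partial\in\mathcal D).$$

By Lemma 3, $\eta'_l=\sum_iM_{il}\eta_i$. This is a nonzero form on $E$, because the range of $W^{(1)}$ contains no nonzero rational vector. Each $\delta'_l$ is then also a linear form on $E$, and

$$\cosh^2z'_l=\delta'_l/\eta'_l\in\mathbb R(\eta).\tag{10}$$

Write $z'_l=\sum_im_iz_i+\mu$, with rational $m_i$ of common denominator $Q$ and real $\mu$. Put $u_i=e^{2z_i}$ and $u'=e^{2z'_l}$, so that

$$u'^Q=e^{2Q\mu}\prod_iu_i^{Qm_i}.$$

Choose $i$ with $m_i\ne0$. The automorphism of Lemma 4 inverts $u_i$ and fixes the other $u$'s. Extend it to an algebraic closure. By (10) it fixes $u'+1/u'$, so it sends $u'$ to $u'$ or to $1/u'$.

The first case would make $z_i$ constant. In the second, multiplying the displayed relation by its image gives $\sum_{\nu\ne i}m_\nu z_\nu+\mu=0$. By Lemma 1, all these coefficients vanish. After relabeling, we therefore have $z'_i=m_iz_i$ and $\eta'_i=\eta_i/m_i$, with $m_i$ rational and nonzero.

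The functions $\cosh^2z_i=\delta_i/\eta_i$ and $\cosh^2(m_iz_i)=m_i\delta'_i/\eta_i$ are algebraically dependent. By Lemma 4, the forms $\eta_i,\delta_i,\delta'_i$ are then linearly dependent, while the first two are independent. Hence $\cosh^2(m_iz)=\alpha\cosh^2z+\beta$ on an interval, for real constants $\alpha,\beta$. This forces $m_i=\pm1$. After sign flips in $f'$, we have $z'=z$, $\eta'=\eta$ and $\delta'=\delta$.

*Matching weights.* A neuron beyond the first layer of $f'$ has a pre-activation that is affine in the $a_i$. By Lemma 4, it is not a first-layer neuron of $f$. The entries of $\eta^{(2)},\ldots,\eta^{(K)}$ are linearly independent, so $\delta'_i=\delta_i$ says that neuron $i$ has the same outgoing weights in both networks.

All weights of $f$ are nonzero. Descending from the output, the two networks therefore have the same layers and the same matrices $W^{(k)}$ for $k\ge2$. The corresponding biases agree because $z'=z$ and $\varphi'=\varphi$.

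Finally, $W^{(1)}x+b^{(1)}=W'^{(1)}x'+b'^{(1)}$ on $\Xi$, and $x(\Xi)$ affinely spans $\mathbb R^d$ by Lemma 4. So the two first layers parametrize the same $d$-dimensional affine space, and they differ by an invertible affine map. □

## VII. Examples and Limitations

### A. Architectures

At full-rank weights, every synthesis depth occurs.

- *Non-increasing widths:* Here $j=K$ everywhere, and every small perturbation is a data transformation. This includes the square architectures analyzed in [1].
- *Expansion after layer $k$:* If $d=n_1=\cdots=n_k$ and all later widths exceed $d$, then $j=k$ everywhere.
- *Wide classifiers:* If all hidden widths exceed $d\ge c$, then $j=0$ on every region containing a rank deficiency of $J$, and $j=K$ on every other region.

Enclosing detectors form a nonempty open set whenever $n_1>d$. To see this, center $\mathcal X$ at the origin and take spanning vectors $v_1,\ldots,v_{d+1}$ with sum zero. If $\sigma''(b)\ne0$ and $\varepsilon$ is small, one of $\pm\sum_i\sigma(b+\varepsilon v_i\cdot x)$ is strictly concave on $\mathcal X$, with its maximum at the origin. Pass it monotonically to the first logit, and make the other logits very negative.

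### B. Hypotheses

Genericity is necessary, since the incoming weights of an unused neuron can change freely. Two outputs are also necessary. With one output, the Morse lemma synthesizes, near a nondegenerate critical point, every small perturbation that preserves its critical value. The affine conclusion of Theorem 3 needs a bound on $N'$, since an extra tanh layer of $d$ neurons realizes a non-affine $t$.

### C. Scope

The results do not cover ReLU itself, convolutions or skip connections. The constants depend on $w$ and are not explicit. The error in (3) is uniform rather than average. When $c\le d$, the obstruction may be concentrated near a thin critical set, while IDS remains exact on compact sets that avoid it. Our theorems thus settle when identity (1) holds for the networks considered, and they do not dispute the empirical gains of W-DOE.

## VIII. Conclusion

For generic tanh, sigmoid and softplus networks, the small weight perturbations that are data transformations form an explicit linear space, determined by the deepest layer with a surjective Jacobian. Every other perturbation moves the critical values of the network, which a change of inputs cannot do. An enclosing detector without bottlenecks therefore synthesizes only affine transformations, and its other perturbations must be understood as changes of the model. Explicit constants for random networks, and the corresponding law for ReLU and convolutional networks, remain open.
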